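# On the complexity of the Block-Coordinate Incremental Gradient method for logistic regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we determine how far the convergence theory of the block-coordinate incremental gradient method (BIG) can be improved for logistic regression. We take one sample per component, samples of norm at most one, one stepsize per epoch, and the origin as starting point. For every small $\gamma$ we construct two samples in the plane, separable with margin $\gamma$, on which BIG with two blocks misclassifies a sample at the end of each of its first $\Omega(\gamma^{-3})$ epochs. This holds for all nonnegative stepsizes, including unbounded and adaptive ones. The bound is tight for a fixed number $H$ of samples: BIG can always separate the data in $O(\gamma^{-3}\log H)$ epochs, while the incremental gradient method without blocks needs only $O(\gamma^{-2}\log H)$. On the same two samples, every constant stepsize above a fixed multiple of $\gamma$ drives the loss to infinity. Finally, among vanishing nonsummable stepsizes, we characterize those for which BIG converges to the maximum-margin direction on all data sets whose loss has no minimizer.

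**Keywords** Incremental gradient · Block-coordinate decomposition · Logistic regression · Lower bounds

## 1 Introduction

In this paper, we study the block-coordinate incremental gradient method (BIG) of Palagi and Seccia (2021) on the logistic regression problem

$$
\underset{\mathbf w\in\mathbf R^n}{\text{minimize}}\quad f(\mathbf w)=\sum_{h=1}^H f_h(\mathbf w),\qquad f_h(\mathbf w)=\log\big(1+e^{-\mathbf a_h^T\mathbf w}\big). \tag{1}
$$

Here $\mathbf a_h$ is a feature vector multiplied by its label, and $\|\mathbf a_h\|\le1$. The data have *margin at least* $\gamma>0$ if some unit vector $\mathbf u$ satisfies $\mathbf a_h^T\mathbf u\ge\gamma$ for all $h$.

BIG visits the samples in a fixed order. For each sample it updates $L$ blocks of variables one after another, recomputing the gradient before each block. Palagi and Seccia treat it as a gradient method with errors, following Bertsekas and Tsitsiklis (2000) and Solodov (1998). They obtain the same kind of guarantees as for the incremental gradient method (IG), which is the case $L=1$, and they name the logistic loss as an example satisfying their assumptions on the components. A randomized relative of BIG was analysed by Xu and Yin (2015), who pointed out that reusing a sample across blocks creates a bias of the order of the stepsize.

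For methods without blocks, much more is known about problem (1). The perceptron makes at most $\gamma^{-2}$ mistakes (Novikoff 1962). Gradient descent converges in direction to the maximum-margin separator (Soudry et al. 2018; Ji and Telgarsky 2019), and so does its stochastic version (Nacson et al. 2019). On separable data, gradient descent tolerates every constant stepsize (Wu et al. 2023), and large stepsizes accelerate it (Wu et al. 2024; Crawshaw and Liu 2026). With large adaptive stepsizes, about $\gamma^{-2}$ iterations suffice for any accuracy (Zhang et al. 2025). The lower bounds for perceptron-like oracle models in high dimension also have order $\gamma^{-2}$ (Kornowski and Shamir 2024).

We ask whether these stronger results extend to BIG. They do not, even with two blocks. Starting from the origin, we prove the following.

- **Arbitrary stepsizes.** On a data set of two samples with margin at least $\gamma$, BIG needs $\Omega(\gamma^{-3})$ epochs to produce an outer iterate that separates the data, whatever nonnegative stepsize is used in each epoch (Proposition 4). The stepsize $\gamma$ attains this order on all such data, up to a factor $\log H$ (Proposition 5).
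- **Stepsizes bounded away from zero.** Constant stepsizes up to $\gamma$ drive the loss to zero. Those above a fixed multiple of $\gamma$ can drive it to infinity, and divergence also occurs for coercive $f$ (Propositions 5 and 6).
- **Diminishing stepsizes.** Let $\alpha^k\to0$ and $\sum\alpha^k=\infty$. BIG converges to the maximum-margin direction on all data sets without a minimizer if and only if $\sum_{i<k}(\alpha^i)^2=o(\log\sum_{i<k}\alpha^i)$ (Proposition 7).

The first statement is the main result. Both IG and full-gradient block-coordinate descent need only $O(\gamma^{-2})$ epochs for fixed $H$ and $L$, so the extra factor $1/\gamma$ comes from combining the two decompositions. To our knowledge, no earlier result shows a cost of this combination that no stepsize rule can remove.

Section 2 recalls the method and its known guarantees. Section 3 contains the results, Sect. 4 discusses their scope, and Sect. 5 concludes. Two proofs are completed in the appendices.

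**Notation.** The blocks $\ell_1,\dots,\ell_L$ partition $\{1,\dots,n\}$. The vector $[\mathbf a]_\ell$ agrees with $\mathbf a$ on $\ell$ and is zero elsewhere. We write $\Pi_X$ for the Euclidean projection onto $X$, $\mathbf e_i$ for a coordinate vector, and $\sigma(t)=1/(1+e^{-t})$. We often use $\sigma'=\sigma(1-\sigma)\le1/4$ and, for $t\ge0$, the bounds $\frac12e^{-t}\le\sigma(-t)\le e^{-t}$.

## 2 Background on BIG for logistic regression

Algorithm 1 states BIG for problem (1). We call the loop over $j$ a *sweep* and the loop over $h$ an *epoch*.

**Algorithm 1** BIG for logistic regression

1. Set $\mathbf w=\mathbf w^0=\mathbf 0$ and $k=0$.
2. Choose $\alpha^k\ge0$.
3. For $h=1,\dots,H$, and within each $h$ for $j=1,\dots,L$, replace $\mathbf w$ by $\mathbf w+\alpha^k\sigma(-\mathbf a_h^T\mathbf w)[\mathbf a_h]_{\ell_j}$.
4. Set $\mathbf w^{k+1}=\mathbf w$, increase $k$, and go to step 2.

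Each $\nabla f_h$ is bounded by $1$ and is Lipschitz with constant $M=1/4$. The known results therefore take the following form.

**Proposition 1** (Propositions 4 and 6 in Palagi and Seccia 2021) *If*

$$
\sum_k\alpha^k=\infty,\qquad\sum_k(\alpha^k)^2<\infty, \tag{2}
$$

*then $f(\mathbf w^k)$ converges and $\nabla f(\mathbf w^k)\to\mathbf 0$. If instead the stepsizes are sufficiently small, $\alpha^k\to\bar\alpha>0$, and all inner and outer iterates are bounded, then some accumulation point satisfies $\|\nabla f(\bar{\mathbf w})\|\le C\bar\alpha$, with $C$ independent of $\bar\alpha$.*

### 2.1 BIG as a perceptron-type method with errors

A step of IG moves along the current sample. A sweep of BIG moves along a slightly different direction.

**Proposition 2** *Let a sweep on a sample $\mathbf a$, with stepsize $\alpha$, map $\mathbf w$ to $\mathbf w^+$. Put $g=\sigma(-\mathbf a^T\mathbf w)$. Then*

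$$
\mathbf w^+=\mathbf w+\alpha g(\mathbf a+\mathbf e),\qquad\|\mathbf e\|\le\alpha/4,\qquad\|\mathbf a+\mathbf e\|\le1, \tag{3}
$$

*with $\mathbf e=\mathbf 0$ if $L=1$. Moreover, uniformly in $\mathbf w$,*

$$
\mathbf w^+=\mathbf w+\alpha g\mathbf a-\alpha^2g^2(1-g)\,\mathbf b(\mathbf a)+O(\alpha^3),\qquad \mathbf b(\mathbf a)=\sum_j\Big(\sum_{i<j}\|[\mathbf a]_{\ell_i}\|^2\Big)[\mathbf a]_{\ell_j}. \tag{4}
$$

*Proof* We have $\mathbf w^+=\mathbf w+\alpha\sum_jg_j[\mathbf a]_{\ell_j}$, where

$$
g_j=\sigma\Big(-\mathbf a^T\mathbf w-\alpha\sum_{i<j}g_i\|[\mathbf a]_{\ell_i}\|^2\Big).
$$

Hence $g=g_1\ge\dots\ge g_L>0$ and $g-g_j\le\alpha g/4$. The blocks are orthogonal, so (3) follows. Substituting $g_i=g+O(\alpha)$ and expanding $\sigma$ gives (4). □

## 3 Tight bounds for the block-coordinate incremental gradient method

Note that $f(\mathbf w)<\log2$ implies $\mathbf a_h^T\mathbf w>0$ for all $h$. We prove the lower bound for correct classification and the upper bound for the stronger goal $f(\mathbf w)<\log2$. Both bounds then apply to both goals.

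### 3.1 Lower bound for arbitrary stepsizes

Let $\mathbf w=(x,y)$, with $x$ the first block and $y$ the second. Consider the samples

$$
\mathbf a_1=-\eta\,(1,\,1-\epsilon),\qquad\mathbf a_2=(1,1),\qquad\eta=e^{-12},\quad0<\epsilon\le\tfrac1{30}. \tag{5}
$$

We normalize them later. Dividing the samples by $\sqrt2$ and doubling the stepsizes multiplies the iterates by $\sqrt2$ and leaves every product $\mathbf a_h^T\mathbf w$ unchanged.

Write $m=x+y$. Since $\mathbf a_1^T\mathbf w=-\eta(m-\epsilon y)$, both samples are classified correctly exactly when $0<m<\epsilon y$.

The idea of the example is as follows. The second sample keeps $m$ away from zero, so $y$ must grow to order $1/\epsilon$. An epoch with a small stepsize $\alpha$ gains order $\epsilon\alpha$ towards this goal. It also loses order $\alpha^2$, because the second block of $\mathbf a_2$ receives a smaller weight than the first. The net gain is $O(\epsilon^2)$.

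The expansion (4) says nothing about large stepsizes. We handle all stepsizes at once with the set and the potential

$$
\Omega=\{m\ge1\}\cup\{x\ge0,\ m\ge0\},\qquad
\Psi(\mathbf w)=y-\tfrac12\min\{m,15\}=\max\Big\{\frac{y-x}2,\ y-\frac{15}2\Big\}.
$$

**Proposition 3** (One epoch) *Let $\mathbf w\in\Omega$ and $\epsilon y\le1$. Then $\mathbf a_1^T\mathbf w\le0$. For every $\alpha\ge0$, an epoch on the samples (5) maps $\mathbf w$ to a point $\mathbf w^+\in\Omega$ with*

$$
\Psi(\mathbf w^+)-\Psi(\mathbf w)\le\max\Big\{\tfrac12\big(\epsilon\eta\alpha-e^{-35}\alpha^2\big),\ -\tfrac14\eta\alpha e^{-\eta^2\alpha}\Big\}\le\frac{e^{11}\epsilon^2}8. \tag{6}
$$

*The same holds if $\mathbf a_2$ is visited before $\mathbf a_1$ and $\alpha\le4$.*

*Proof* If $m\ge1$, then $m\ge\epsilon y$ by assumption. Otherwise $m-\epsilon y=(1-\epsilon)m+\epsilon x\ge0$. This proves $\mathbf a_1^T\mathbf w\le0$.

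Let $\alpha>0$. The four block updates are described by

$$
\begin{aligned}
d_1&=\alpha\eta\,\sigma\big(\eta(m-\epsilon y)\big), & d_2&=\alpha\eta\,\sigma\big(\eta(m-d_1-\epsilon y)\big), & p&=m-d_1-(1-\epsilon)d_2,\\
d_3&=\alpha\,\sigma(-p), & q&=p+d_3, & d_4&=\alpha\,\sigma(-q).
\end{aligned}
$$

The new point satisfies

$$
x^+=x-d_1+d_3,\qquad y^+=y-(1-\epsilon)d_2+d_4, \tag{7}
$$

and $m^+=q+d_4$. From $0<\sigma<1$ and $0<\sigma'\le1/4$ we get

$$
0\le d_2\le d_1\le\eta\alpha,\qquad d_1-d_2\le\eta^3\alpha^2/4. \tag{8}
$$

*Invariance of $\Omega$.* If $p>1$, then $m^+>1$. If $p\le1$, then $d_3\ge\alpha/4\ge d_1+d_2$, so $m^+\ge m$ and $x^+\ge x$. In both cases $\mathbf w^+\in\Omega$.

*The last update is damped.* Since $m\ge0$, we have $p\ge-2\eta\alpha$. If $p<0$, then $d_3\ge\alpha/2$. Hence $p\ge-d_3/5$ in all cases, and

$$
q\ge\tfrac45d_3,\qquad q\ge-p. \tag{9}
$$

In particular, the nonnegative part of $[p,q]$ has length at least $4d_3/5$. The function $\log\sigma(-t)$ is decreasing, with slope at most $-1/2$ for $t\ge0$. Therefore

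$$
d_4\le d_3e^{-2d_3/5}\le\frac5{2e}<1. \tag{10}
$$

*Case 1: $m^+\le15$.* Then $p\le q\le15$. So $d_3\ge\alpha\sigma(-15)$, and $d_3\le20$ by (9). Using (10) and $1-e^{-t}\ge t/(1+t)$, we obtain

$$
d_3-d_4\ge\frac2{45}d_3^2\ge e^{-34}\alpha^2. \tag{11}
$$

By (7), (8) and $\eta^3=e^{-36}$,

$$
(y^+-x^+)-(y-x)=-(d_3-d_4)+(d_1-d_2)+\epsilon d_2\le\epsilon\eta\alpha-e^{-35}\alpha^2.
$$

In this case $\Psi(\mathbf w^+)=(y^+-x^+)/2$, while $\Psi(\mathbf w)\ge(y-x)/2$. This gives the first alternative in (6).

*Case 2: $m^+>15$.* By (10), $q>14$. By (9), $m-d_1\ge p\ge-q$. Together with $\epsilon y\le1$, this gives

$$
d_2\ge\tfrac12\alpha\eta e^{-\eta(q+1)},\qquad d_4\le\alpha e^{-q}.
$$

Consequently

$$
\frac{d_4}{d_2}\le2e^{12+\eta-(1-\eta)q}\le2e^{-2+15\eta}<\frac13,
$$

and (7) yields $y^+-y\le-d_2/2$. Since $m\ge\epsilon y$ and $d_1\le\eta\alpha$, we also have $d_2\ge\frac12\alpha\eta e^{-\eta^2\alpha}$. In this case $\Psi(\mathbf w^+)=y^+-15/2$, while $\Psi(\mathbf w)\ge y-15/2$. This gives the second alternative in (6).

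The last inequality in (6) follows by maximizing over $\alpha$. The reversed order is treated in Appendix A. □

**Proposition 4** (Lower bound - Arbitrary stepsizes) *There are absolute constants $c,\gamma_0>0$ with the following property. For every $\gamma\in(0,\gamma_0]$ there is a data set with $H=n=L=2$ and margin at least $\gamma$ such that, for every sequence of nonnegative stepsizes, Algorithm 1 satisfies*

$$
\mathbf a_1^T\mathbf w^k\le0\quad\text{and}\quad f(\mathbf w^k)\ge\log2\qquad\text{for all }k\le c\gamma^{-3}.
$$

*Such a data set also exists for every $H\ge2$ and every partition of $n\ge3$ variables into $L\ge2$ blocks. If all stepsizes are at most $2/M=8$, the conclusion remains true when the order of the samples is changed arbitrarily from epoch to epoch.*

*Proof* Put $\gamma_0=\eta/240$ and $\epsilon=8\gamma/\eta$. The vector $\mathbf u=(-1+\eta\epsilon/2,\,1)$ has norm at most $\sqrt2$. It satisfies $\mathbf a_h^T\mathbf u\ge\eta\epsilon/2$ for both samples in (5). After division by $\sqrt2$, the samples therefore have norm at most one and margin at least $\eta\epsilon/4=2\gamma$.

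We argue in the scale of (5), where the stepsize bound $8$ becomes $4$. The origin lies in $\Omega$, and $\Psi(\mathbf 0)=0$. Suppose that $\mathbf w^i\in\Omega$ and $\epsilon y^i\le1$ for all $i<k$. Proposition 3 gives $\mathbf w^k\in\Omega$ and

$$
\epsilon y^k\le\epsilon\Big(\Psi(\mathbf w^k)+\frac{15}2\Big)\le\frac{ke^{11}\epsilon^3}8+\frac14.
$$

By induction, the hypotheses of Proposition 3 hold at $\mathbf w^k$ for all $k\le4e^{-11}\epsilon^{-3}$. This is the claim, with $c=e^{-47}/128$.

For general $H$ and $L$, place $x$ in $\ell_1$ and $y$ in $\ell_2$. Let all other samples equal the coordinate vector of a third variable. They do not affect $(x,y)$, and the margin is at least $\min\{2\gamma,1\}/\sqrt2\ge\gamma$. □

The data set is fixed before the stepsizes are chosen. The bound therefore covers line searches, randomized rules, and rules with complete knowledge of the data. Averaging the outer iterates does not help, since nonnegative combinations preserve the inequality $\mathbf a_1^T\mathbf w\le0$.

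### 3.2 BIG with bounded away from zero stepsize

A constant stepsize attains the lower bound. The proof adapts the argument of Novikoff (1962), used for the logistic loss by Ji and Telgarsky (2019), to the errors in (3).

**Proposition 5** (Upper bound - Constant stepsize) *Let the data have margin at least $\gamma$, and let $\alpha^k=\alpha\in(0,\gamma]$. For every partition, $f(\mathbf w^k)\to0$, and $f(\mathbf w^k)<\log2$ for some*

$$
k\le\frac{16\,\big(2\log(3H)+1\big)}{\alpha\gamma^2}. \tag{12}
$$

*If $L=1$, the same holds for every $\alpha\in(0,1]$.*

*Proof* Consider the first $K$ epochs, which contain $T=HK$ sweeps. Let $G$ be the sum of their weights $g$ in (3). Let $W$ be the largest norm of an iterate at the start or end of one of these sweeps. By (3),

$$
W\ge\mathbf u^T\mathbf w^K\ge\tfrac34\alpha\gamma G. \tag{13}
$$

Since $\mathbf a^T\mathbf w\le\log(1/g)$, each sweep satisfies

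$$
\|\mathbf w^+\|^2\le\|\mathbf w\|^2+2\alpha g\log(1/g)+\tfrac12\alpha^2gW+\alpha^2g.
$$

The added terms are nonnegative. Summing them and applying Jensen's inequality gives

$$
W^2\le\alpha G\big(2\log(T/G)+1\big)+\tfrac12\alpha^2GW.
$$

By (13) and $\alpha\le\gamma$, the last term is at most $\frac23W^2$. Using (13) again, we obtain

$$
G\le\frac{16\,\big(2\log(T/G)+1\big)}{3\alpha\gamma^2}. \tag{14}
$$

If $L=1$, then $\mathbf e=\mathbf 0$ and the terms containing $W$ on the right are absent. In that case (13) and (14) hold for all $\alpha\le1$.

Let $G_k$ be the sum of the weights in epoch $k$, and put $S_k=\sum_h\sigma(-\mathbf a_h^T\mathbf w^k)$. Since $\sigma(-\mathbf a_h^T\mathbf w)=1-e^{-f_h(\mathbf w)}$, we have

$$
1-e^{-f(\mathbf w^k)}\le S_k\le f(\mathbf w^k).
$$

During the epoch, the iterate stays within distance $G_k$ of $\mathbf w^k$. As $\log\sigma$ is 1-Lipschitz,

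$$
G_ke^{G_k}\ge S_k\ge1-e^{-f(\mathbf w^k)}. \tag{15}
$$

If $f(\mathbf w^k)\ge\log2$ for all $k<K$, then (15) gives $G_k>1/3$ for all these $k$. Hence $K\le3G$ and $T/G\le3H$, and (14) proves (12).

It remains to prove convergence. By (14), $G=O(\log K)$, so (15) gives $\liminf f(\mathbf w^k)=0$. When $S_k$ is small, the iterate moves by $O(S_k)$ during the epoch. Every block weight for sample $h$ then equals $\sigma(-\mathbf a_h^T\mathbf w^k)(1+O(S_k))$, so

$$
\mathbf w^{k+1}=\mathbf w^k-\alpha\nabla f(\mathbf w^k)+O(S_k^2).
$$

Along this step $\nabla^2f=O(S_k)$, and $\gamma S_k\le\|\nabla f(\mathbf w^k)\|\le S_k$. Therefore

$$
f(\mathbf w^{k+1})\le f(\mathbf w^k)-\alpha\gamma^2S_k^2+O(S_k^3).
$$

Thus $f(\mathbf w^k)$ decreases once it is small enough, and it tends to zero. □

Taking $\alpha=\gamma$ shows that, for fixed $H\ge2$, the best worst-case number of epochs for BIG with at least two blocks is $\Theta(\gamma^{-3})$. Taking $L=1$ and $\alpha=1$ gives $O(\gamma^{-2}\log H)$ epochs for IG.

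Full-gradient cyclic block-coordinate descent also needs only $O(\gamma^{-2})$ cycles for fixed $H$ and $L$. Indeed, with stepsize $4/H$, a cycle decreases $f$ by at least a constant times $\|\nabla f\|^2$ (Beck and Tetruashvili 2013), and $\|\nabla f\|\ge\gamma/2$ as long as $f\ge\log2$.

The restriction on $\alpha$ in Proposition 5 is sharp up to a constant factor.

**Proposition 6** (Divergence - Bounded away from zero stepsize) *There is an absolute constant $C$ such that, for $\gamma\in(0,\gamma_0]$, the two samples of Proposition 4 have the following property. If $C\gamma\le\inf_k\alpha^k\le\sup_k\alpha^k<\infty$, then*

$$
\liminf_{k\to\infty}f(\mathbf w^k)/k>0.
$$

*The same holds after adding a third sample that makes $f$ strictly convex and coercive.*

*Proof* Take $C=32e^{35}$. In the scale of (5), the stepsizes then satisfy $\alpha^k\ge2e^{35}\eta\epsilon$. Both alternatives in (6) are at most $-\delta$, for some $\delta>0$ independent of $k$. By induction, $\mathbf w^k\in\Omega$ and $y^k\le15/2-\delta k$ for all $k$. Since $m^k\ge0$,

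$$
f_1(\mathbf w^k)\ge\eta(m^k-\epsilon y^k)\ge\eta\epsilon(\delta k-15/2).
$$

Now add $\mathbf a_3=(1,-1)$, in the same scale. A sweep on $\mathbf a_3$ increases $x$ and decreases $y$ by a smaller amount. It therefore preserves $\Omega$ and does not increase $\Psi$, so the preceding argument is unchanged.

If $\mathbf a_h^T\mathbf w\ge0$ for all three samples, then $0\le m\le\epsilon y$ and $m\ge2y$. These inequalities force $\mathbf w=\mathbf 0$, so $f$ is coercive. It is strictly convex because the samples span the plane. □

The three samples are nonseparable and their features are linearly independent. They thus belong to the class suggested by Palagi and Seccia (2021). Since $\gamma$ is arbitrary, there is no constant stepsize for which the boundedness hypothesis of Proposition 1 can be dropped on that class.

For IG the hypothesis is automatic. Convexity and the 1-Lipschitz property of each $f_h$ give

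$$
\|\mathbf w^{k+1}\|^2\le\|\mathbf w^k\|^2-2\alpha\big(f(\mathbf w^k)-f(\mathbf 0)\big)+3H^2\alpha^2.
$$

If $f$ is coercive, the norm decreases outside a bounded set. An epoch moves the iterate by at most $H\alpha$, so the iterates are bounded for every constant $\alpha$.

### 3.3 BIG with diminishing stepsize

We now allow arbitrary data and ask how far condition (2) can be weakened. We use the decomposition of Ji and Telgarsky (2019).

Let $\mathcal C=\{\mathbf u:\mathbf a_h^T\mathbf u\ge0\text{ for all }h\}$. Let $I_+$ contain the indexes $h$ for which $\mathbf a_h^T\mathbf u>0$ for some $\mathbf u\in\mathcal C$, and let $I_0$ contain the others. Define

$$
S=\operatorname{span}\{\mathbf a_h:h\in I_0\},\qquad P=\{\mathbf u\in S^\perp:\mathbf a_h^T\mathbf u\ge1\text{ for }h\in I_+\}.
$$

The polyhedron $P$ is nonempty, and $\hat{\mathbf u}=\Pi_P(\mathbf 0)$ is the maximum-margin vector.

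The function $f_0=\sum_{h\in I_0}f_h$ is strictly convex on $S$. It is also coercive there. Indeed, if $\mathbf s\in S$ and $\mathbf a_h^T\mathbf s\ge0$ on $I_0$, then $\mathbf s+t\hat{\mathbf u}\in\mathcal C$ for large $t$, which forces $\mathbf s=\mathbf 0$. Let $\bar{\mathbf w}$ minimize $f_0$ on $S$. Then $\inf f=f_0(\bar{\mathbf w})$, and this infimum is unattained exactly when $I_+\neq\emptyset$.

With $\bar g_h=\sigma(-\mathbf a_h^T\bar{\mathbf w})$ and $\mathbf b$ as in (4), put

$$
\mathbf v=-\Pi_{S^\perp}\sum_{h\in I_0}\bar g_h^2(1-\bar g_h)\,\mathbf b(\mathbf a_h),\qquad
t_k=1+\sum_{i<k}\alpha^i,\qquad s_k=\sum_{i<k}(\alpha^i)^2.
$$

**Proposition 7** (Limit direction - Diminishing stepsize) *Assume $I_+\ne\emptyset$, $\alpha^k\to0$ and $t_k\to\infty$.*

*(i) $f(\mathbf w^k)\to\inf f$.*

*(ii) If $s_k/\log t_k\to\theta\in[0,\infty)$, then $\mathbf w^k/\log t_k\to\Pi_P(\theta\mathbf v)$.*

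*(iii) There is a data set with $H=n=3$ and $L=2$ on which $\mathbf w^k/\|\mathbf w^k\|\to\hat{\mathbf u}/\|\hat{\mathbf u}\|$ only if $s_k=o(\log t_k)$.*

The proof is in Appendix B. By (ii) and (iii), $s_k=o(\log t_k)$ is the exact condition for maximum-margin convergence on all such data sets. It is weaker than (2), but it excludes the common choice $\alpha^k=\alpha^0/\sqrt{k+1}$, for which $\theta=2(\alpha^0)^2$.

With that choice, the limit direction of BIG can depend on $\alpha^0$. This does not happen for IG or for separable data, because then $\mathbf v=\mathbf 0$.

## 4 Discussion on the scope of the bounds

The upper bound (12) does not depend on $n$ or $L$, and the lower bound holds already for $L=2$. The whole loss in the margin exponent therefore occurs when the variables are first split into two blocks. We do not know whether the factor $\log H$ is necessary.

Proposition 4 concerns the outer iterates of Algorithm 1, with one stepsize per epoch and a fixed order of the blocks. It covers reshuffling of the samples for stepsizes up to $2/M$. It does not cover sampling with replacement, reshuffling of the blocks, or stepsizes that vary within an epoch.

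The constants were chosen to make the proof short and are far from practical values. The results are worst-case statements for linear models. They do not conflict with the favourable experiments on deep networks in Palagi and Seccia (2020).

## 5 Conclusion

We have shown that the guarantees available for IG on logistic regression do not carry over to BIG. For a fixed number of samples with margin $\gamma$, the best worst-case number of epochs needed to separate the data is $\Theta(\gamma^{-3})$ over all nonnegative stepsize sequences, against $O(\gamma^{-2})$ for IG. We have also found the order of the largest safe constant stepsize, and the exact condition on vanishing nonsummable stepsizes that preserves the maximum-margin direction on all data sets without a minimizer.

## A Proof of Proposition 3 for the reversed order

*Proof* Let $\alpha\le4$. Now $d_3=\alpha\sigma(-m)$ and $d_4=\alpha\sigma(-m-d_3)$, and the updates $d_1,d_2$ for $\mathbf a_1$ are computed afterwards. Relations (7) and (8) still hold. Since $m\ge0$, so does (10), and $d_3\le2$. Also $m^+\ge m-8\eta$.

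If $m\le2$, then $d_3\ge\alpha/9\ge d_1+d_2$, so $m^+\ge m$ and $x^+\ge x$. If $m>2$, then $m^+>1$. Hence $\mathbf w^+\in\Omega$.

If $m^+\le15$, then $d_3\ge\alpha\sigma(-15-8\eta)$. Inequality (11) remains valid, and Case 1 applies unchanged.

If $m^+>15$, then $m+d_3>14$, so $d_4\le\alpha e^{-14}$. The update $d_2$ is computed at a point whose coordinates sum to at least $m^+$. The second coordinate of that point is $y+d_4$, and $\epsilon(y+d_4)\le2$. Hence $d_2\ge\alpha\eta/2$ and $d_4\le d_2/3$. The conclusion follows as in Case 2. □

## B Proof of Proposition 7

*Proof* (i) Suppose that $\nabla f\to\mathbf 0$ along some sequence of points. Since

$$
-\hat{\mathbf u}^T\nabla f(\mathbf w)\ge\sum_{h\in I_+}\sigma(-\mathbf a_h^T\mathbf w),
$$

we get $f_h\to0$ and $\nabla f_h\to\mathbf 0$ for $h\in I_+$. Then $\nabla f_0\to\mathbf 0$, and coercivity on $S$ gives $f\to\inf f$. So, for each $\delta>0$, $\|\nabla f\|$ is bounded away from zero on $\{f\ge\inf f+\delta\}$.

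By (3), $\mathbf w^{k+1}=\mathbf w^k-\alpha^k\nabla f(\mathbf w^k)+O((\alpha^k)^2)$, and therefore

$$
f(\mathbf w^{k+1})\le f(\mathbf w^k)-\alpha^k\|\nabla f(\mathbf w^k)\|^2+O((\alpha^k)^2).
$$

For large $k$, the loss decreases by a fixed multiple of $\alpha^k$ whenever it exceeds $\inf f+\delta$. Otherwise it increases by less than $\delta$. Since $t_k\to\infty$, this proves (i). It follows that $\Pi_S\mathbf w^k\to\bar{\mathbf w}$ and that $f_h(\mathbf w^k)\to0$ for $h\in I_+$.

(ii) We compare the iterates with a logarithmically growing ray, as in Soudry et al. (2018). Put $\mathbf z^k=\Pi_{S^\perp}\mathbf w^k$ and $\mathbf a_h^\perp=\Pi_{S^\perp}\mathbf a_h$. Projecting (4) and using (i) gives

$$
\mathbf z^{k+1}=\mathbf z^k+\alpha^k\sum_{h\in I_+}g_h^k\mathbf a_h^\perp+(\alpha^k)^2(\mathbf v+o(1)),\qquad g_h^k=\sigma\big(-\mathbf a_h^T\mathbf z^k+O(1)\big). \tag{16}
$$

Write $\tau_k=\log t_k$ and $\Delta_k=\tau_{k+1}-\tau_k$. For large $k$ we have $\Delta_k\le\alpha^k/t_k\le2\Delta_k$. Let $\boldsymbol\xi^k$ be the sum of the last terms in the recursion (16) over the first $k$ epochs. Then $\boldsymbol\xi^k=\theta\tau_k\mathbf v+o(\tau_k)$.

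Let $\mathbf u=\Pi_P(\theta\mathbf v)$. The optimality conditions give

$$
\mathbf u-\theta\mathbf v=\sum_{h\in I_+}\lambda_h\mathbf a_h^\perp,
$$

where $\lambda_h\ge0$, and $\lambda_h=0$ unless $\mathbf a_h^T\mathbf u=1$. Fix $\delta\in(0,1)$ and define

$$
\boldsymbol\rho^k=\mathbf z^k-\boldsymbol\xi^k-\tau_k(\mathbf u-\theta\mathbf v+\delta\hat{\mathbf u})\in S^\perp.
$$

Then

$$
\mathbf z^k=\boldsymbol\rho^k+\tau_k(\mathbf u+\delta\hat{\mathbf u})+o(\tau_k),\qquad
\boldsymbol\rho^{k+1}-\boldsymbol\rho^k=\sum_{h\in I_+}(\alpha^kg_h^k-\Delta_k\lambda_h)\mathbf a_h^\perp-\delta\Delta_k\hat{\mathbf u}. \tag{17}
$$

Below, $C$ denotes constants independent of $\delta$. Put $r_h=\mathbf a_h^T\boldsymbol\rho^k$ and $B=\|\hat{\mathbf u}\|+2$. We claim that, for large $k$,

$$
(\alpha^kg_h^k-\Delta_k\lambda_h)\,r_h\le C\delta\tau_k\Delta_k.
$$

There are four cases.

- If $r_h\ge0$, then (16) and (17) give $g_h^k\le e^{-r_h}/t_k$. The left side is at most $2\Delta_k$.
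- If $r_h<0$ and $\lambda_h=0$, the left side is nonpositive.
- If $-B\delta\tau_k\le r_h<0$, the left side is at most $\lambda_hB\delta\tau_k\Delta_k$.
- If $r_h<-B\delta\tau_k$ and $\lambda_h>0$, then $\mathbf a_h^T\mathbf z^k\le(1-2\delta)\tau_k+o(\tau_k)$. Hence $g_h^k\ge\frac12t_k^{\delta-1}\ge\lambda_h/t_k$, and the left side is nonpositive.

The claim and (17) yield, for large $k$,

$$
\|\boldsymbol\rho^{k+1}\|^2\le\|\boldsymbol\rho^k\|^2+C\delta\Delta_k\big(\tau_k+\|\boldsymbol\rho^k\|\big)+C(\alpha^k)^2.
$$

With $R_k=\max_{i\le k}\|\boldsymbol\rho^i\|$, summation gives

$$
R_k^2\le O(1)+C\delta(\tau_k^2+\tau_kR_k)+Cs_k.
$$

Since $s_k=O(\tau_k)$, we obtain $\limsup R_k/\tau_k\le C\sqrt\delta$. By (17), $\limsup\|\mathbf z^k/\tau_k-\mathbf u\|\le C\sqrt\delta$. Letting $\delta\to0$ proves (ii), because $\Pi_S\mathbf w^k$ is bounded.

(iii) Take $\ell_1=\{1\}$, $\ell_2=\{2,3\}$ and

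$$
\mathbf a_1=\tfrac12(1,1,0),\qquad\mathbf a_2=-\tfrac14(1,1,0),\qquad\mathbf a_3=\mathbf e_3.
$$

Then $I_0=\{1,2\}$ and $\hat{\mathbf u}=\mathbf e_3$. Stationarity of $\bar{\mathbf w}$ gives $\bar g_2=2\bar g_1$. Since $\mathbf b(\mathbf a_1)=\mathbf e_2/8$ and $\mathbf b(\mathbf a_2)=-\mathbf e_2/64$, we find $\mathbf v=\frac1{32}\bar g_1^2\,(1,-1,0)$.

Relation (16) was derived without the assumption in (ii). It gives

$$
w_1^k-w_2^k=\big(\bar g_1^2/16+o(1)\big)s_k+O(1).
$$

The third coordinate satisfies $w_3^{k+1}=w_3^k+\alpha^k\sigma(-w_3^k)$. Hence $e^{w_3^{k+1}}\le e^{w_3^k}+C\alpha^k$, and $0\le w_3^k\le\log t_k+O(1)$. Convergence in direction to $\mathbf e_3$ therefore forces $s_k=o(\log t_k)$. □
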